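# Predicting Weighted Automata from Ordered Examples with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite automata can be learned efficiently from correctly labelled strings given in lexicographic order. This paper studies the cost of wrong labels. The learner sees the strings of length at most $m$ over a fixed alphabet, in order, and guesses each label before it is revealed. The labels are arbitrary. Let OPT be the expected number of mistakes of the best $n$-state weighted automaton with values in $[-1,1]$. This class includes deterministic, unambiguous and probabilistic automata, reading in either direction. We give a learner whose expected number of mistakes is at most

$$\mathrm{OPT}+\tilde O\big(m\sqrt n\,\mathrm{OPT}^{3/4}+m^4n^2\big).$$

Its storage and its time per example are polynomial in $n$, $m$ and OPT. It predicts labels and does not output an automaton. We also show that, if tensor PCA is hard below its conjectured threshold, no polynomial-time learner can lower either the exponent $3/4$ or the exponent $1/2$. Under that assumption $3/4$ is optimal even for deterministic automata, for which exponential time gives an excess of order $\mathrm{OPT}^{1/2}$.

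**Keywords.** Learning, weighted automata, ordered examples, errors, regret

## 1. Introduction

A good order of presentation can make an intractable learning problem easy. Porat and Feldman (1991) showed that a learner with little storage can infer any finite automaton from examples in lexicographic order. Their learner trusts every label. They closed by asking how it should handle conflicting evidence, and suggested lowering the weight of a link instead of deleting it. We ask how much of the advantage of order survives when the labels are unreliable, and at what computational price.

Consider the strings over $\{a,b\}$ with an even number of $a$'s. The label of $bv$ repeats the label of $v$, and the label of $av$ reverses it. In an ordered presentation $v$ comes first, so a learner that notices these relations can predict by copying.

Now let some labels be wrong. The relations no longer hold exactly, and one wrong label may be copied many times. An exact learner could treat the errors as part of the language. But an error on a string of length $m$ may need about $m$ new states, so the resulting guarantees say nothing once a fixed percentage of the labels is wrong. We would like to pay for each error only once.

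We therefore measure the *regret*: the expected number of mistakes of the learner, minus that of an automaton chosen with hindsight. The competing automaton may be any weighted automaton with values in $[-1,1]$. In connectionist terms, it is a linear second-order recurrent network with bounded output. We prove three statements, for a fixed alphabet.

1. Against an $n$-state automaton that makes OPT expected mistakes on the complete ordered sample, the regret can be held to $\tilde O(m\sqrt n\,\mathrm{OPT}^{3/4}+m^4n^2)$. The learner knows none of these parameters. Its storage and time per example are polynomial in them, although the number of examples may be exponential in $m$.
2. If $n$, $m$ and $\varepsilon$ are given, storage and time per example polynomial in $n$, $m$ and $1/\varepsilon$ suffice for regret $\varepsilon\,\mathrm{OPT}+\tilde O(m^4n^2/\varepsilon^3)$.
3. Under the standard hardness conjecture for tensor PCA, the term $\sqrt n\,\mathrm{OPT}^{3/4}$ has the best possible exponents for polynomial-time learners. The exponent of $\varepsilon$ in the second statement is also best possible.

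The upper bounds extend to ordered samples with gaps. An omitted string is charged in the regret term as at most one error.

Section 2 reviews earlier work. Section 3 presents the algorithm, its correctness proof and its complexity. Section 4 proves the lower bound. Section 5 lists special cases and open questions.

## 2. Relation to previous work

Learning from ordered examples is closely related to learning from smallest counterexamples (Ibarra & Jiang, 1991; Birkendorf, Böker & Simon, 2000). Kosoy (2026a) observed that it amounts to predicting an automatic sequence. She gave efficient predictors for such sequences and for sequences with short grammars, and went on to automata that read from right to left (Kosoy, 2026b). Avnery (2026) gives further predictors based on Lempel-Ziv parsing. The bounds in this line of work depend on the complexity of the observed sequence, errors included.

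The randomized weighted majority algorithm (Littlestone & Warmuth, 1994; Cesa-Bianchi & Lugosi, 2006) has regret $O(\sqrt{\mathrm{OPT}\,n\log n}+n\log n)$ against $n$-state deterministic automata, in any order of presentation. It keeps a weight for every automaton and takes exponential time. For arbitrary orders, a polynomial mistake bound in polynomial time is excluded under cryptographic assumptions even when $\mathrm{OPT}=0$ (Kearns & Valiant, 1994).

With membership and equivalence queries, weighted automata can be learned exactly (Beimel, et al., 2000). Ron and Rubinfeld (1995) learn deterministic automata from queries with random persistent errors. Angluin, et al. (1997) allow malicious errors, at a cost polynomial in their number. These results do not bound regret.

The closest quantitative result is the online matrix prediction of Hazan, Kale and Shalev-Shwartz (2012). Cutting the $T$ strings of one length in the middle arranges the values of an automaton in a bounded matrix of rank at most $n$. Their method then gives regret $\tilde O(\sqrt n\,T^{3/4})$ in time polynomial in $T$, in any order. We use the order to replace $T$ by OPT, both in the regret and in the resources. OPT can be exponentially smaller than $T$.

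Several tools are borrowed. The matrix exponential potential comes from Tsuda, Rätsch and Warmuth (2005). Its second-order correction is in the style of Tropp (2011) and of Foster, Rakhlin and Sridharan (2018). Choosing a forecast so that a family of bets cannot gain is the defensive forecasting of Vovk, Takemura and Shafer (2005). Lemma 1 adapts the determinant-doubling argument familiar from linear bandits (Abbasi-Yadkori, Pál & Szepesvári, 2011). Section 4 turns a learner into a distinguisher, as do Daniely, Linial and Shalev-Shwartz (2014) and, for tensor completion, Barak and Moitra (2016). It also uses the Gaussian cloning of Brennan, Bresler and Huleihel (2018).

## 3. Learning from ordered examples with errors

### 3.1. Notation and definitions

- $\Sigma$ is a fixed alphabet of $k$ letters, and $\lambda$ is the empty string. Strings are ordered by length, and alphabetically within each length.
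- An *ordered sample* is a strictly increasing sequence of strings of length at most $m$, where $m\ge1$. Each has a label $y(w)\in\{-1,+1\}$. A string is *omitted* if it is not in the sample but precedes its last string. The sample is *complete* if it contains all strings of length at most $m$.
- A *learner* reads $w$, outputs a *guess* $g(w)\in[-1,1]$, and then reads $y(w)$. Its *loss* is the sum over the sample of
$$|y(w)-g(w)|/2=(1-y(w)g(w))/2.$$
This is its expected number of mistakes if it answers $+1$ with probability $(1+g(w))/2$.
- A *predictor* is a function $f:\Sigma^{\le m}\to[-1,1]$. Its loss is defined in the same way. The *regret* against $f$ is the loss of the learner minus the loss of $f$.
- The *defect* of $f$ is
$$E=\mathrm{loss}(f)+\sum_{w\text{ omitted}}|f(w)|.$$
On a complete sample, $E=\mathrm{loss}(f)$.
- A *weighted automaton* with $n$ states over a field computes $\sigma_1\cdots\sigma_\ell\mapsto a^{\top}M_{\sigma_1}\cdots M_{\sigma_\ell}b$, where $a,b$ are vectors and the $M_\sigma$ are $n\times n$ matrices.
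- The *block* $(u,j)$ is the set $u\Sigma^j$, and $j$ is its *level*. The blocks of one level are disjoint intervals of the order.
- A predictor has *width* at most $n$ if, for every $j\le m$, the matrix $(f(uv))_{|u|\le m-j,\ |v|=j}$ has real rank at most $n$. A predictor computed by a real weighted automaton with $n$ states has width at most $n$.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\log$ for the binary logarithm. Constants may depend on $k$. The notation $\tilde O$ also hides a fixed power of the logarithm of the sum of the parameters.

**Theorem 1.** *The following bounds hold for every ordered sample and every predictor $f$ of width at most $n$, where $n\ge1$ and $E$ is the defect of $f$.*

*(a) One deterministic learner, given no parameters, has regret*
$$\tilde O\big(m\sqrt n\,E^{3/4}+m^4n^2\big).$$
*Its storage and its time per example are polynomial in $n+m+E$.*

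*(b) A deterministic learner that is given $n$, $m$ and $\varepsilon\in(0,1)$ has regret at most*
$$\varepsilon E+\tilde O\big(m^4n^2/\varepsilon^3\big).$$
*Its storage and its time per example are polynomial in $n$, $m$ and $1/\varepsilon$.*

### 3.2. The learning algorithm

The learner works in *epochs* and discards its data after each one. An epoch has an integer parameter $q\ge2$. Put $\eta=1/q$ and $K=q^4$.

**The table.** Let $Y(w)$ be the label of $w$ if that label has been read in this epoch, and $0$ otherwise. The function $Y$ is stored as a minimal weighted automaton over the field $\mathbb F_3=\{-1,0,1\}$.

**The records.** An example is *recorded* when its guess differs from its label. Each record is filed in one block. A block is *used* if it holds a record, and *full* if it holds $q^2$ records.

Given a new string $w$, write $w=uv$, where $u$ is the shortest prefix for which $(u,|v|)$ is not full. Such a prefix exists, since $(w,0)$ holds no record. We call $(u,|v|)$ the *tested block* and $v$ the *tested tail*. If $w$ is recorded, it is filed in this block with this tail.

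**The slots.** There are $K$ row slots and $K$ column slots. Each used block occupies a row slot. Each distinct tail of a record occupies a column slot. Let $\alpha$ and $\beta$ be the slots of the tested block and tail. If either has no slot, the first free slot of its kind is lent to it, and becomes occupied if the example is recorded. Free slots exist because the epoch stops at $K$ records.

**The weights.** There are three kinds.

- For row slots $\alpha,\alpha'$ and a sign $s$, the weight $W(\alpha,\alpha',s)$ supports copying from block $\alpha'$ to block $\alpha$ with sign $s$.
- A symmetric matrix $H$, indexed by all $2K$ slots, detects patterns in the records. This keeps the learner from copying the same errors repeatedly.
- A positive number $\Psi$ determines how strong the evidence must be for a guess of $\pm1$.

Put $\varphi_{\alpha'}=Y(u'v)$ if the row slot $\alpha'$ is occupied by a block $(u',|v|)$, and $\varphi_{\alpha'}=0$ otherwise. Let $J$ be the $2K\times2K$ matrix with ones at $(\alpha,\beta)$ and $(\beta,\alpha)$ and zeros elsewhere. The *score* of $w$ is

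$$S=\sum_{\alpha',s}s\,\varphi_{\alpha'}W(\alpha,\alpha',s)+\operatorname{tr}(e^HJ).$$

Figure 1 gives the procedure.

```
procedure epoch(q)
begin
    Y ← 0;  H ← 0;  Ψ ← 1;  every weight W ← 1;  no records;
    repeat
        read w, and find its tested block and tested tail;
        compute an integer S' with |S' − S| ≤ 1;
        g ← max(−1, min(1, S'/Ψ));
        output g, and read the label y;
        if g ≠ y then
        begin
            file the record;
            for all α', s do W(α,α',s) ← W(α,α',s)·(1 + η y s φ[α']);
            H ← H + η y J − η² J²;
            Ψ ← Ψ·(1 − η y g)
        end;
        Y(w) ← y
    until there are K records
          or Y has more than (|w|+1)(K+1) states
end
```

*Figure 1. One epoch of the learning algorithm.*

For part (a) of Theorem 1, the successive epochs use $q=2,4,8,\dots$. For part (b) they all use one value of $q$, chosen below.

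As an illustration, take $q=2$ and the language of Section 1. Suppose that the block $(\lambda,2)$ is used, and that $aaa$, $aab$, $aba$ and $abb$ have all been recorded. These four fill the block $(\lambda,3)$. The next string, $baa$, has tested block $(b,2)$ and tested tail $aa$, so the learner consults $Y(aa)$. If $baa$ is recorded and both labels are correct, the weight for copying from $(\lambda,2)$ to $(b,2)$ with sign $+$ grows by half. The weight for the opposite sign is halved.

### 3.3. The correctness proof

We first establish two invariants that hold whatever the labels are. We then deduce that no predictor of small width is well correlated with the records. Fix an epoch, possibly cut short by the end of the sample.

**(1) Sparsity.** *Each block holds at most $q^2$ records. Each level has at most $(k+1)q^2$ used blocks. Each tail occurs in at most $(k+1)q^2$ records.*

The first claim follows from the filing rule. If $(u\sigma,j)$ is used, where $\sigma$ is a letter, then $(u,j+1)$ is full. At most $K/q^2=q^2$ blocks are full. Counting $(\lambda,j)$ as well, level $j$ has at most $kq^2+1$ used blocks. Records with the same tail $v$ lie in distinct blocks of level $|v|$, which gives the last claim.

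**(2) Bounded potential.** *All the weights $W$ and $\Psi$ are positive, and*
$$\Phi=\sum W+\operatorname{tr}e^H+\Psi\le3K^2.$$

Positivity holds because $\eta\le1/2$. We shall use the inequality

$$x-x^2\le\ln(1+x)\qquad(|x|\le1/2).\tag{$*$}$$

Applied to the eigenvalues of $\eta yJ$, it gives $\exp(\eta yJ-\eta^2J^2)\preceq I+\eta yJ$. The Golden-Thompson inequality states that $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$ for symmetric $H$ and $X$. Hence a record increases $\operatorname{tr}e^H$ by at most $\eta y\operatorname{tr}(e^HJ)$. It therefore increases $\Phi$ by at most

$$\eta y(S-\Psi g)\le\eta y(S'-\Psi g)+\eta .$$

If $|S'|\le\Psi$, then $S'=\Psi g$. Otherwise $g$ is the sign of $S'$, and $y=-g$ because the example is recorded. In that case $y(S'-\Psi g)=\Psi-|S'|<0$. So each record adds at most $\eta$ to $\Phi$. The initial value is $2K^2+2K+1$, and $K\ge16$. The invariant follows.

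Let $R$ be the matrix whose entry at block $b$ and tail $v$ is the label recorded there, or $0$ if there is none. For $b=(u,j)$, regard the row $R_b$ as a vector indexed by $\Sigma^j$. Put $Y_b=(Y(uv))_{v\in\Sigma^j}$, using the final table of the epoch. Note that $\ln(3K^2)\le10\ln q$, and set

$$h=q(10\ln q+k+1).$$

**Fact 1.** $-\sum_{w\text{ recorded}}y(w)g(w)\le h+q^3$.

By $(*)$, $10\ln q\ge\ln\Psi\ge-\eta\sum y(w)g(w)-\eta^2K$.

**Fact 2.** *If $b'$ and $b$ are used blocks of one level and $b'$ precedes $b$, then $|\langle R_b,Y_{b'}\rangle|\le h$.*

Here we use the order of the sample. All of $b'$ has passed before $b$ begins. So whenever a record is filed in $b$, the block $b'$ already has its slot $\alpha'$, and $\varphi_{\alpha'}$ is the corresponding entry of $Y_{b'}$. Let $\alpha$ be the slot of $b$. For both signs $s$, $(*)$ gives
$$10\ln q\ge\ln W(\alpha,\alpha',s)\ge\eta s\langle R_b,Y_{b'}\rangle-\eta^2q^2 .$$

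**Fact 3.** $\|R\|\le h$.

Index $R$ by slots, and put $A=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$. Then $H=\eta A-\eta^2D$, where the diagonal matrix $D$ counts the records at each slot. By sparsity, $\eta^2D\preceq(k+1)I$. By the bounded potential, the largest eigenvalue of $H$ is at most $10\ln q$. The largest eigenvalue of $A$ is $\|R\|$, and the fact follows.

The next lemma shows that, in a space of small dimension, all but a few vectors of a sequence are close to short combinations of earlier ones. The scales $\omega_i$ will discourage the use of blocks with many errors. The lemma is used only in the analysis.

**Lemma 1.** *Let $x_1,\dots,x_N$ have entries in $[-1,1]$ and span a space of dimension at most $n$. Let $\omega_1,\dots,\omega_N\ge1$ and $\delta>0$. There is a set $P$ of at most $n\log(1+Nn/\delta^2)$ indices such that each $i\notin P$ has coefficients $c_{ip}$ with*

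$$\sum_pc_{ip}^2\le1,\qquad\Big\|\frac{x_i}{\omega_i}-\sum_{p\in P,\ p<i}c_{ip}\frac{x_p}{\omega_p}\Big\|_\infty\le\delta .$$

*Proof.* Let the span have dimension $r$, which we may assume positive. Write a basis as the columns of a matrix, and choose $r$ coordinates whose minor has the largest absolute value. Let $\pi$ be the restriction to these coordinates. By Cramer's rule, every row of the matrix is a combination of the chosen rows with coefficients in $[-1,1]$. So $\|x\|_\infty\le\sqrt n\,\|\pi x\|$ for every $x$ in the span.

Put $z_i=\pi x_i/\omega_i$ and $\mu=\delta/\sqrt n$. Start with $P$ empty, and scan the indices in order while maintaining
$$G=\mu^2I+\sum_{p\in P}z_pz_p^\top .$$
Add $i$ to $P$ when $z_i^\top G^{-1}z_i>1$. This multiplies $\det G$ by $1+z_i^\top G^{-1}z_i>2$. Initially $\det G=\mu^{2r}$. Since $\|z_i\|^2\le r$, we always have $\det G\le(\operatorname{tr}G/r)^r\le(\mu^2+N)^r$. This bounds $|P|$.

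If $i$ is not added, put $a=G^{-1}z_i$ and $c_{ip}=\langle z_p,a\rangle$. Then
$$\sum_pc_{ip}^2+\mu^2\|a\|^2=a^\top Ga\le1,\qquad z_i-\sum_pc_{ip}z_p=\mu^2a .$$
The last vector has norm at most $\mu$, and $\sqrt n\,\mu=\delta$. ∎

Now fix a predictor $f$ of width at most $n$. The *interval* $\mathcal I$ of an epoch consists of the strings after the last example of the previous epoch, up to and including its own last example. The first interval starts at $\lambda$. Let $E_{\mathcal I}$ be the contribution of $\mathcal I$ to the defect. These contributions sum to $E$. We have $(y-f)^2\le2|y-f|$ on examples and $f^2\le|f|$ on omitted strings. Hence

$$\sum_{w\in\mathcal I}(Y(w)-f(w))^2\le4E_{\mathcal I}.\tag{$**$}$$

**Lemma 2.** *Put $\Gamma(q)=c\,m\sqrt n\,\log^{3/2}(nq)$, for a sufficiently large constant $c\ge1$ depending only on $k$. Then both $\sum_{w\text{ recorded}}y(w)f(w)$ and the regret in the epoch are at most*
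$$\Gamma(q)\,q\sqrt{q^4+E_{\mathcal I}} .$$

*Proof.* For $b=(u,j)$ put $x_b=(f(uv))_{v\in\Sigma^j}$. The sum over the records equals $\sum_b\langle R_b,x_b\rangle$. We bound the contribution of one level $j$.

At most one used block of this level begins before $\mathcal I$, and it contributes at most $q^2$. List the other used blocks in order. Their number is $N\le(k+1)q^2$. For each of them put

$$e_b=\sum_{w\in b\cap\mathcal I}(Y(w)-f(w))^2,\qquad\omega_b=\sqrt{q^2+e_b}.$$

The blocks are disjoint, so $(**)$ gives
$$\Omega^2:=\sum_b\omega_b^2\le(k+1)q^4+4E_{\mathcal I}.$$
Apply Lemma 1 to the vectors $x_b$, with $\delta=q^{-2}$. It yields a set $P$ of $O(n\log(nq))$ blocks. These contribute at most

$$|P|q^2\le\sqrt{|P|N}\,q^2\le\sqrt{(k+1)|P|}\;q^3 .$$

Let $p\in P$ precede some other listed block. Then $p\subseteq\mathcal I$, so $\|x_p-Y_p\|^2=e_p$. Apply Fact 2 to $Y_p$ and Fact 3 to $x_p-Y_p$. This gives

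$$\Big(\sum_{b>p}\langle R_b,x_p\rangle^2\Big)^{1/2}\le h\sqrt N+h\sqrt{e_p}\le h\sqrt{k+2}\;\omega_p .$$

Each $R_b$ has at most $q^2$ nonzero entries. So replacing $x_b$ by the approximation from Lemma 1 changes $\langle R_b,x_b\rangle$ by at most $q^2\delta\omega_b=\omega_b$. By the Cauchy-Schwarz inequality over the pairs $(b,p)$,

$$
\begin{aligned}
\sum_{b\notin P}\langle R_b,x_b\rangle
&\le\sum_{b\notin P}\ \sum_{p\in P,\ p<b}(c_{bp}\omega_b)\frac{\langle R_b,x_p\rangle}{\omega_p}+\sum_b\omega_b\\
&\le\Omega\,h\sqrt{(k+2)|P|}+\Omega\sqrt N .
\end{aligned}
$$

Since $h=O(q\log q)$, the level contributes $O\big(\sqrt n\log^{3/2}(nq)\,q\sqrt{q^4+E_{\mathcal I}}\big)$ in all. There are at most $m+1$ levels. This proves the first bound.

Twice the regret is the sum of $y(w)(f(w)-g(w))$ over the examples of the epoch. An unrecorded example has $y(w)g(w)=1$, so its term is at most zero. The recorded examples are covered by the first bound and Fact 1, after enlarging $c$. ∎

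Call an epoch *completed* if the stopping condition in Figure 1 was met.

**Lemma 3.** *If an epoch with $q\ge4\Gamma(q)$ is completed, then $E_{\mathcal I}\ge q^4/16$.*

*Proof.* Suppose first that there are $K$ records. Since $yf=1-|y-f|$, Lemma 2 gives

$$q^4-2E_{\mathcal I}\le\sum_{w\text{ recorded}}y(w)f(w)\le\tfrac14q^2\sqrt{q^4+E_{\mathcal I}} .$$

This is impossible when $E_{\mathcal I}<q^4/16$.

Suppose instead that $Y$ needs more than $(\ell+1)(K+1)$ states, where $\ell$ is the length of the last example. The least number of states equals the rank over $\mathbb F_3$ of the matrix $(Y(uv))_{u,v\in\Sigma^*}$ (Berstel & Reutenauer, 2011). Its columns with $|v|>\ell$ vanish. Hence, for some $j$, the columns with $|v|=j$ have rank at least $K+2$.

The rows of this submatrix are the vectors $Y_b$ of level $j$. Blocks disjoint from $\mathcal I$ give zero rows, and at most two blocks meet $\mathcal I$ without being contained in it. So the blocks contained in $\mathcal I$ supply a $K\times K$ submatrix $Z$ that is nonsingular modulo 3. As an integer matrix it has $|\det Z|\ge1$.

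Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $Z$. Each is at most $K$, so $\prod_{i>n}\sigma_i\ge K^{-n}$. From $q\ge4\sqrt n$ we get $n\log K\le K/4$, and in particular $n\le K/2$.

The corresponding submatrix of $f$ has rank at most $n$. By the Eckart-Young theorem, its squared Frobenius distance from $Z$ is at least $\sum_{i>n}\sigma_i^2$. The entries of $Z$ belong to distinct strings of $\mathcal I$. Thus $(**)$ and the inequality of arithmetic and geometric means give

$$4E_{\mathcal I}\ge\sum_{i>n}\sigma_i^2\ge(K-n)K^{-2n/(K-n)}\ge K/4 .\qquad∎$$

We can now prove the regret bounds of Theorem 1.

For part (a), let $Q$ be the parameter of the last epoch started. If $Q>2$, the epoch with $q=Q/2$ was completed. By Lemma 3, either $q<4\Gamma(q)$ or $q^4\le16E$. Hence

$$Q=\tilde O(m\sqrt n)+O(E^{1/4}),\qquad\Gamma(Q)=\tilde O(m\sqrt n).$$

The parameters double, so Lemma 2 bounds the total regret by

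$$2\Gamma(Q)\,Q\sqrt{Q^4+E}=\tilde O\big(m\sqrt n\,(m\sqrt n+E^{1/4})^3\big)=\tilde O\big(m\sqrt n\,E^{3/4}+m^4n^2\big).$$

For part (b), let $q\ge2$ be the least integer with $q\ge17\Gamma(q)/\varepsilon$. Then $q=\tilde O(m\sqrt n/\varepsilon)$. By Lemma 2, an epoch has regret at most $\Gamma(q)(q^3+E_{\mathcal I}/q)$. For a completed epoch, Lemma 3 bounds this by $17\Gamma(q)E_{\mathcal I}/q\le\varepsilon E_{\mathcal I}$. At most one epoch is not completed. The total regret is therefore at most $\varepsilon E+\Gamma(q)q^3$, as required.

### 3.4. Complexity analysis

It remains to show that an epoch needs storage and time per example polynomial in $q$ and $m$.

Before an example is read, the table has at most $(m+1)(K+1)$ states. Setting $Y(w)=y$ adds a path of $|w|+1$ states. A weighted automaton over a finite field can be minimized in polynomial time by Schützenberger's reduction (Berstel & Reutenauer, 2011). A lookup takes at most $m$ matrix-vector products. The records consist of at most $K$ strings, with their labels and cutting points.

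The weights $W$ and $\Psi$ lie between $0$ and $3K^2$, and each is an integer multiple of $q^{-K}$. For $\Psi$ this holds because $\Psi g$ is either the integer $S'$ or $\pm\Psi$. The entries of $H$ are multiples of $q^{-2}$, and $\|H\|\le2q^3$. Thus $O(q^3)$ terms of the exponential series, in exact rational arithmetic, determine $S$ to within $1/2$. Rounding gives $S'$.

The bounds on $Q$ and $q$ in Section 3.3 now give the stated resources. This completes the proof of Theorem 1.

## 4. Limits of learning in polynomial time

The exponent $3/4$ might look like a weakness of the proof. We show that improving it would solve a well-studied detection problem. In this section $\Sigma=\{0,1\}$ and $T=2^m$.

**Definition.** In *tensor PCA* of order $d$, side $N$ and strength $\gamma$, the input is an array $Z$ indexed by $\{1,\dots,N\}^d$. In the *null* case $Z=G$, where $G$ has independent standard normal entries. In the *planted* case $Z=\gamma x^{\otimes d}+G$, where $x$ is uniform in $\{-1,1\}^N$ and independent of $G$.

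**Hypothesis.** *For every fixed $d\ge3$ and $\delta>0$, no randomized polynomial-time algorithm distinguishes the two cases at strength $(N^d)^{-1/4-\delta}$ with error probability tending to zero.*

The problem is due to Richard and Montanari (2014). The hypothesis is unproved. It is supported by lower bounds for sum-of-squares relaxations and low-degree tests (Hopkins, et al., 2017; Kunisky, Wein & Bandeira, 2019). As usual for this problem, algorithms may sample normal variables and do arithmetic on the entries.

**Definition.** A learner is *feasible* if it processes a complete sample in time polynomial in $T$. It may be randomized, may know $m$ and $n$, and may store every example.

The learner of Theorem 1(a) is feasible, as one sees by taking $f=0$.

**Theorem 2.** *Assume the hypothesis, and fix $\xi>0$. No feasible learner has either of the following guarantees for all large $m$ and all labellings of the complete sample.*

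*(a) For a fixed $a\in(0,1/2)$ and $n=\lceil T^a\rceil$, expected regret at most $\sqrt n\,T^{3/4-\xi}$ against every predictor computed by a real weighted automaton with at most $n$ states.*

*(b) For a fixed $c>0$ and every $n$, expected regret at most $(nm)^c\,T^{3/4-\xi}$ against every deterministic automaton with at most $n$ states.*

*Proof.* We hide the unknown tensor among $r-1$ similar tensors of our own. A learner with small regret must correlate with their sum. By symmetry it must then correlate with the unknown one.

*Parameters.* For (a), choose an odd $d\ge3$ with $2/d<\min(a,\xi)$, and put $\rho=a-2/d$. For (b), choose an odd $d\ge3$ with $c/d<\xi/2$, and put $\rho=0$. Choose $\delta>0$ with
$$2\delta<\min\big(\xi/2,\ (1-2\rho)/4\big).$$
Let $N$ be a large power of two and $m=d\log N$, so that $T=N^d$. Put $r=\lceil T^\rho\rceil$ and $\Lambda=\min(r,m\sqrt r)$. Identify strings of length $m$ with $d$-tuples of indices. Inner products below range over these strings.

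*The competing automata.* Let $x_1,\dots,x_r\in\{-1,1\}^N$, and put $t_i=x_i^{\otimes d}$ and $F=\sum_it_i$. A deterministic automaton with at most $2dN$ states computes $t_i$ on length $m$ and rejects all other strings. It remembers how many indices it has read, the bits of the current index, and the product of the signs so far.

Suppose that $\|F\|_\infty\le\Lambda$. Let $f$ equal $F/\Lambda$ on length $m$ and $-1$ on shorter strings. It is computed by the direct sum of these $r$ automata, with new output weights, and a chain of $m$ states. This uses at most $3dNr$ states, which in case (a) is at most $n$ for large $N$. In case (b), $r=\Lambda=1$, and $f$ is computed by a deterministic automaton with at most $n=2dN$ states. In both cases the assumed guarantee gives expected regret at most $\sqrt r\,T^{3/4-\xi/2}$ against $f$.

*One trial.* Let $Z$ be an instance of known strength $\gamma$, where $T^{-1/4-2\delta}\le\gamma\le T^{-1/4}$. Draw $x_2,\dots,x_r$ independently and uniformly. Label the strings shorter than $m$ by $-1$, and those of length $m$ by

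$$y(w)=\operatorname{sign}\Big(Z(w)+\gamma\sum_{i\ge2}t_i(w)\Big).$$

Run the learner, and let $g$ be its vector of guesses on length $m$. The trial *succeeds* if $\langle g,Z\rangle\ge m\sqrt T$.

In both the null and the planted case, $g(w)\in[-1,1]$ is chosen before $G(w)$ has any effect. Conditioning successively gives $\mathbb E\,e^{s\langle g,G\rangle}\le e^{s^2T/2}$ for all real $s$. Hence

$$\Pr\big[\,|\langle g,G\rangle|\ge m\sqrt T\,\big]\le2e^{-m^2/2}.\tag{i}$$

In the null case this bounds the probability of success.

*The planted case.* Call the planted vector $x_1$, so that $y=\operatorname{sign}(\gamma F+G)$. Because $d$ is odd, each $F(w)$ is a sum of $r$ independent unbiased signs. Therefore $\mathbb EF(w)^2=r$ and $\mathbb E|F(w)|^3\le3r^{3/2}$.

By Hoeffding's inequality, the event $\|F\|_\infty>\Lambda$ has probability at most $2Te^{-m^2/2}$. This is eventually smaller than every inverse polynomial in $T$. Put $f=0$ on that event. Off that event, $f$ has no loss on the shorter strings, so its regret guarantee applies to length $m$ alone. We obtain

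$$\mathbb E\langle f,F\rangle\ge\frac{\sqrt r\,T}{m}-o(1),\qquad\mathbb E\langle f-g,y\rangle\le2\sqrt r\,T^{3/4-\xi/2}+o(1).\tag{ii}$$

Put $\kappa=\sqrt{2/\pi}$. For real $z$, the mean of $\operatorname{sign}(z+G(w))$ differs from $\kappa z$ by at most $|z|^3$. The triple $(f(w),g(w),F(w))$ is independent of $G(w)$. So, both for $p=f$ and for $p=g$,

$$\big|\mathbb E\langle p,y\rangle-\kappa\gamma\,\mathbb E\langle p,F\rangle\big|\le3\gamma^3r^{3/2}T .$$

Together with (ii), this gives

$$\kappa\gamma\,\mathbb E\langle g,F\rangle\ge\frac{\kappa\gamma\sqrt r\,T}{m}-6\gamma^3r^{3/2}T-2\sqrt r\,T^{3/4-\xi/2}-o(1).$$

The first term dominates, since $m\gamma^2r\to0$ and $mT^{2\delta-\xi/2}\to0$. Hence $\mathbb E\langle g,F\rangle\ge\sqrt r\,T/(2m)$ for large $N$.

The labels depend symmetrically on $x_1,\dots,x_r$. So the variable $V=\langle g,t_1\rangle$ satisfies

$$\mathbb EV\ge\frac{T}{2m\sqrt r}.$$

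We also need its second moment. Let $C$ be the Gram matrix of $t_1,\dots,t_r$. Its diagonal entries equal $T$. For $i\ne j$,
$$\mathbb EC_{ij}^2=\mathbb E\langle x_i,x_j\rangle^{2d}=O_d(T).$$
Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\|C\|\le T+O_d(r\sqrt T)\le2T$. Also $\sum_i\langle g,t_i\rangle^2\le T\|C\|$. By symmetry, $\mathbb EV^2\le2T^2/r$.

The Cauchy-Schwarz inequality gives $\Pr[V>\mathbb EV/2]\ge(\mathbb EV)^2/(4\,\mathbb EV^2)$. Thus

$$\Pr\Big[V>\frac{T}{4m\sqrt r}\Big]\ge\frac1{32m^2}.$$

Now $\langle g,Z\rangle=\gamma V+\langle g,G\rangle$. Since $2\delta<(1-2\rho)/4$, we have $\gamma T/(4m\sqrt r)\ge2m\sqrt T$ for large $N$. By (i), the trial succeeds with probability at least $1/(40m^2)$.

*Amplification.* Take an instance of any large side $N_0$ and strength $\gamma_0=(N_0^d)^{-1/4-\delta}$. Restrict it to the first $N$ indices, where $N$ is the largest power of two not exceeding $N_0$.

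Append $m^3-1$ fresh arrays of standard normal noise. Mix the $m^3$ arrays by an orthogonal matrix whose first column has all entries equal to $m^{-3/2}$. Then multiply each resulting array entrywise by $s^{\otimes d}$, with a fresh uniform sign vector $s$ for each.

This produces $m^3$ independent instances, all null or all planted. Their strength $\gamma=\gamma_0m^{-3/2}$ lies in the required range. Run a trial on each, and answer "planted" if any succeeds.

The error probability is at most $2m^3e^{-m^2/2}$ in the null case and at most $e^{-m/40}$ in the planted case. The running time is polynomial in $N_0$. This contradicts the hypothesis. ∎

On a complete sample $E\le2T$. Part (a) therefore excludes any improvement of $\sqrt n\,E^{3/4}$ by a fixed power of $n$ or of $E$. It does so at every fixed exponent $a<1/2$, where the additive term $m^4n^2$ is of lower order. For $n\ge\sqrt T$, the bound $\sqrt n\,T^{3/4}$ is already at least $T$.

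Part (b) excludes regret $\varepsilon E+\mathrm{poly}(n,m)\,\varepsilon^{-p}$, for any fixed $0<p<3$, with time per example polynomial in $n$, $m$ and $1/\varepsilon$. Indeed, the choice $\varepsilon=T^{-1/(p+1)}$ would give a feasible learner with regret $\mathrm{poly}(n,m)\,T^{p/(p+1)}$.

## 5. Special cases and open questions

### 5.1. Special cases

The learner of Theorem 1(a) competes with all of the following at once.

- A deterministic automaton with $n$ states has width at most $n$.
- A probabilistic automaton with $n$ states gives the predictor $2\Pr[\text{accept}]-1$, of width at most $n$. Its loss is its expected number of mistakes.
- An unambiguous automaton with $n$ states has width at most $n+1$, since its predictor is twice the number of accepting paths, minus one.
- The same bounds hold for machines that read from right to left, by transposing the matrices. The equivalent left-to-right deterministic machine can be exponentially larger.

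Suppose that a teacher shows only the strings of an unknown regular set, recognized by a deterministic automaton with $n'$ states. Multiplying $f$ by the indicator of that set preserves its loss and gives width at most $nn'$. The omitted strings then contribute nothing to the defect, however many there are.

If the answers must be deterministic, the learner can use the sign of its guess. A wrong sign has loss at least $1/2$, so the number of mistakes is at most twice the loss.

### 5.2. Open questions

Our bounds depend on the length $m$, and the learner keeps some example strings. The noise-free learner of Porat and Feldman keeps none, and its storage between examples depends on $n$ alone. We do not know whether Theorem 1(b) can be achieved, for deterministic automata, with storage polynomial in $n$ and $1/\varepsilon$ only.

Theorem 2 settles the exponent of $n$ for weighted automata, under its hypothesis. For deterministic automata it settles only the exponent of the number of errors.

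Finally, the weights $W$ change by a local multiplicative rule of the kind that Porat and Feldman proposed. The matrix exponential and the minimization of the table are global operations. Whether a network with only local rules can attain the same regret remains open.
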